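\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\pip}{\pi^+}
\newcommand{\pim}{\pi^-}
\newcommand{\ba}{\bm a}
\newcommand{\bp}{\bm p}
\newcommand{\bc}{\bm c}
\newcommand{\bd}{\bm d}
\newcommand{\bx}{\bm x}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{A Short Proof of Two-Threshold Optimality for Centralized Scheduling in Energy Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Jeon, Tong, and Zhao on the joint scheduling of electric vehicle charging and price-elastic thermostatic loads in an energy community. The setting has a time-invariant Net Energy Metering tariff, concave utilities, attainable deadlines, and a marginal non-completion penalty above the retail rate. The theorem states that some optimal centralized policy has two closed-form thresholds on the aggregate renewable generation. We write the bill as a linear term plus a multiple of the absolute net consumption. One triangle inequality then covers all three zones, and no concavity or slope bound for the value function is needed. The argument also shows that any policy is matched or improved, on every sample path, by a two-threshold policy whose allocation between the thresholds may depend on the history.
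\end{abstract}

\section{Introduction}
We consider a coordinator that schedules the flexible loads of $N$ households behind one utility meter. The meter is billed under a Net Energy Metering (NEM) tariff with fixed rates: imports cost $\pip$ per kWh, and exports earn $\pim<\pip$. Each household has random renewable generation, an electric vehicle (EV) charger whose jobs have deadlines, and a thermostatically controlled load (TCL) with a concave utility.

Suppose that the deadlines are attainable and that unserved energy is penalized at more than $\pip$ per kWh. Jeon, Tong, and Zhao \cite[Theorem~1]{JTZ} proved that this stochastic dynamic program then has an optimal policy with two thresholds on the aggregate generation. Every load runs at an explicit low level below the first threshold and at an explicit high level above the second. In between, consumption equals generation. This theorem is the basis of their pricing rule, and our purpose is to prove it more simply.

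\subsection{Related works}
Alahmed and Tong found the two-threshold structure for non-deferrable loads, for one prosumer \cite{AT-NEMX} and for a community \cite{AT-DNEM}. Jeon, Tong, and Zhao added a single deferrable load \cite{JTZ22,JTZ25}. They note in \cite{JTZ25} that, for one EV with fixed rates and no elastic load, the optimal rule tolerates arbitrarily correlated generation.

The only proof of the full community theorem that we know is in the appendix of \cite{JTZ}. It establishes four properties of the value function by backward induction: concavity, a lower slope bound, an upper slope bound, and a steeper bound at states where a deadline cannot be met. It transfers these to the charging decision, solves two auxiliary linear-price problems, and treats the zones in turn, using concavity in the middle one.

The closest arguments in method are interchange arguments. The community theorem with inelastic non-deferrable demand is proved by one in \cite{JTZ-inelastic}, according to the main text of that paper; we have not compared its appendix with our proof. A pathwise interchange also gives the response of a single household in \cite[Proposition~1]{JTZ}. The idea of moving charge between intervals, at a price between $\pim$ and $\pip$ per kWh, comes from this line of work.

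Two other known ideas appear in our proof. In storage control, reducing the current imbalance greedily is optimal for arbitrary input processes under suitable objectives \cite{SuElGamal}, and Zachary \cite[Proposition~1]{Zachary} converts any storage policy into a greedy one without using future information. Our final inequality follows the exact penalty principle \cite[Proposition~2.4.3]{Clarke}, in which a distance penalty pays for the change in a Lipschitz objective. We use none of these results as a black box.

\subsection{Summary of results and contributions}
Our contribution is the proof; Theorem~\ref{thm:main} is due to \cite{JTZ}. After a direct reduction to actions that lie between the low and high levels, the proof rests on three observations.

First, the three zones describe a single rule: make the absolute net consumption as small as those levels allow. Second, the NEM bill is a linear charge plus a multiple of that absolute value, and the linear charge on EV energy is the same for all schedules that meet the deadlines. Third, suppose that each later charge of an EV keeps its relative position between the low and high levels. Then a change of $\epsilon$ in its present charge alters its later charges by exactly $|\epsilon|$ in total absolute value.

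Together these give one inequality, \eqref{eq:key}, which replaces the four-part induction, the linear-price problems, and the zone-by-zone analysis. We use the Bellman equation only for the routine passage to a Markov policy. Because the inequality holds on each sample path, it also gives a distribution-free statement, Proposition~\ref{prop:path}.

\section{Problem Formulation}\label{sec:model}
We use the centralized model of \cite{JTZ}, with intervals $t=1,\dots,T$ and households $i\in[N]$.

\subsection{Household demands and generation}
\subsubsection{EV demand}
The state $(d_{i,t},\tau_{i,t})$ of charger $i$ records the energy still owed and the number of intervals left. It is $(0,0)$ when the charger is idle. An idle charger draws its next state independently from a given distribution $\mathbb P_{i,t}$, where the draw $(0,0)$ means that no vehicle arrives. The charge satisfies $0\le c_{i,t}\le\min\{d_{i,t},\bar c\}$, and an occupied charger moves to
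\begin{equation}\label{eq:dyn}
(d_{i,t+1},\tau_{i,t+1})=
\begin{cases}
(d_{i,t}-c_{i,t},\,\tau_{i,t}-1), & \tau_{i,t}\ge2,\\
(0,0), & \tau_{i,t}=1.
\end{cases}
\end{equation}
A state is \emph{feasible} if $d_{i,t}\le\tau_{i,t}\bar c$ for all $i$. As in \cite{JTZ}, every vehicle satisfies this inequality initially and has its deadline within the horizon.

A vehicle that leaves with $e$ kWh unserved costs $q(e)$, where $q$ is increasing and convex and $q'(0)>\pip$. We use only the consequence
\begin{equation}\label{eq:q}
q(e)-q(0)\ge\pip e,\qquad e\ge0.
\end{equation}

\subsubsection{TCL demand}
Consuming $p_{i,t}\ge0$ yields the utility $U_{i,t}(p_{i,t})$. The function $U_{i,t}$ is concave and differentiable, and there are levels $0<p^+_{i,t}\le p^-_{i,t}$ with $U'_{i,t}(p^\pm_{i,t})=\pi^\pm$.

\subsubsection{Renewable generation}
The outputs $r_{i,t}\ge0$ are independent exogenous Markov processes, observed before the decision in interval $t$. Their sum is $r_t$. So that the objective is well defined, we take the transition kernels to be Borel and $\E[r_t]$ to be finite. The community state is $\bx_t:=(d_{i,t},\tau_{i,t},r_{i,t})_{i\in[N]}$.

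\subsection{Net consumption and surplus}
For the action $\ba_t:=(\bp_t,\bc_t)\in\mathbb R_+^{2N}$, the net consumption is $z_t:=\mathbf 1^\top\ba_t-r_t$. The bill is $P(z_t):=\max\{\pip z_t,\pim z_t\}$, and the surplus in interval $t$ is
\[
W_t:=\sum_{i}U_{i,t}(p_{i,t})-P(z_t)-\sum_{i:\,\tau_{i,t}=1}q(d_{i,t}-c_{i,t}).
\]

\subsection{Centralized scheduling problem}
By \eqref{eq:dyn}, a vehicle stays until its deadline however it is charged. The arrivals, with their demands and deadlines, and the renewables are therefore unaffected by decisions. We call a realization of them a \emph{sample path}.

A \emph{policy} chooses an admissible $\ba_t$ as a Borel function of the sample path observed up to $t$. It is \emph{Markov} if $\ba_t=\nu_t(\bx_t)$. The coordinator solves
\begin{equation}\label{eq:problem}
\max\ \E\Big[\sum_{t=1}^T W_t\Big]
\end{equation}
over all policies, which include the Markov policies of \cite{JTZ}.

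\section{Optimal Centralized Scheduling}
For an occupied charger, the least charge that keeps the deadline attainable and the greatest admissible charge are
\begin{equation}\label{eq:mM}
\begin{aligned}
m_{i,t}&:=\max\{d_{i,t}-(\tau_{i,t}-1)\bar c,\,0\},\\
M_{i,t}&:=\min\{d_{i,t},\bar c\}.
\end{aligned}
\end{equation}
Both are set to zero for an idle charger. At a feasible state, $m_{i,t}\le M_{i,t}$. The two thresholds are
\[
\Delta_t^+:=\sum_{i}(p^+_{i,t}+m_{i,t}),\quad
\Delta_t^-:=\sum_{i}(p^-_{i,t}+M_{i,t}).
\]

\begin{theorem}[Optimal centralized policy \cite{JTZ}]\label{thm:main}
In the model of Sec.~\ref{sec:model}, there is a Markov policy, optimal for \eqref{eq:problem} from every interval and feasible state, of the form
\begin{equation}\label{eq:threshold}
(p^*_{i,t},c^*_{i,t})=
\begin{cases}
(p^+_{i,t},\,m_{i,t}), & r_t\le\Delta_t^+,\\
\rho_{i,t}(\bx_t), & \Delta_t^+<r_t\le\Delta_t^-,\\
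(p^-_{i,t},\,M_{i,t}), & \Delta_t^-<r_t,
\end{cases}
\end{equation}
where $\rho_{i,t}(\bx_t)=(p^\rho_{i,t},c^\rho_{i,t})$ and $\sum_i(p^\rho_{i,t}+c^\rho_{i,t})=r_t$.
\end{theorem}

As in the proof in \cite{JTZ}, the claim is that some optimal policy has this form. Others may exist: with no generation, all charging schedules that meet the deadlines cost the same.

The reason for the theorem is visible once prices are measured from the midpoint of the two rates. Each kWh that crosses the meter, in either direction, then costs $\delta=(\pip-\pim)/2$. Adjusting a load to avoid one such kWh saves $\delta$ now. If the load is a TCL between its two levels, it loses at most $\delta$ in net utility. If it is an EV, it causes at most one more kWh to cross the meter later, which costs at most $\delta$. This accounting involves no probabilities, which leads to the following statement.

\begin{proposition}[Sample-path dominance]\label{prop:path}
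In the model of Sec.~\ref{sec:model}, for every policy there is a policy of the form \eqref{eq:threshold}, with $\rho_{i,t}$ allowed to depend on the observed history, whose total surplus is at least as large on every sample path. This holds for any joint law of the exogenous arrivals and renewables.
\end{proposition}

Both results are proved in the appendix.

\section{Conclusions}
The two-threshold policy of \cite{JTZ} minimizes the current exchange with the grid over a box of actions, and its optimality follows from a triangle inequality. The proof relies on the rates being constant in time. Like the original proof, it leaves the allocation among loads in the net-zero zone to the Bellman equation.

\appendices
\section{Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:path}}

\subsection{Preliminaries and notation}
Everything below applies to the problem started in any interval from any feasible state. Let $\ba_t^+:=(\bp_t^+,\bm m_t)$ and $\ba_t^-:=(\bp_t^-,\bm M_t)$, and define the box
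\[
\mathcal B_t(\bx_t):=\{\ba:\ \ba_t^+\le\ba\le\ba_t^-\}.
\]
A \emph{box policy} always acts in this box. A charge of at least $m_{i,t}$ leaves at most $(\tau_{i,t}-1)\bar c$ owed, so a box policy keeps the state feasible and serves every vehicle in full.

On the box, $\mathbf 1^\top\ba$ ranges over $[\Delta_t^+,\Delta_t^-]$ and attains the endpoints only at $\ba_t^+$ and $\ba_t^-$. Hence, with $z(\ba):=\mathbf 1^\top\ba-r_t$, \emph{every minimizer of $|z|$ over the box has the form \eqref{eq:threshold}.}

Given $\ba$ in the box, move it in a straight line toward $\ba_t^+$ if $z(\ba)\ge0$, and toward $\ba_t^-$ otherwise. Stop as soon as $z=0$ or the corner is reached. The resulting point $\ba'=:\Gamma_t(\bx_t,\ba)$ is a Borel function of $(\bx_t,\ba)$ and minimizes $|z|$ over the box. All coordinates move in the same direction and $z$ does not cross zero, so
\begin{equation}\label{eq:move}
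|z(\ba)|-|z(\ba')|=\|\bp'-\bp\|_1+\|\bc'-\bc\|_1.
\end{equation}

\subsection{Reduction to box policies}

\begin{lemma}\label{lem:box}
For every policy there is a box policy whose total surplus is at least as large on every sample path.
\end{lemma}

\begin{proof}
The slopes of $P$ lie in $[\pim,\pip]$, while $U'_{i,t}\ge\pip$ below $p^+_{i,t}$ and $U'_{i,t}\le\pim$ above $p^-_{i,t}$. Moving each $p_{i,t}$ to the nearest point of $[p^+_{i,t},p^-_{i,t}]$ therefore loses nothing.

For each vehicle, keep the original charges until the first interval, if any, in which $c_{i,t}<m_{i,t}$. Charge $m_{i,t}$ there, which leaves exactly $(\tau_{i,t}-1)\bar c$ owed, and charge $\bar c$ in each remaining interval. These charges lie in the box and use no future information. No charge has decreased, and the energy added is the amount $e$ originally left unserved. The bills rise by at most $\pip e$, and by \eqref{eq:q} the penalty falls by at least $\pip e$.
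\end{proof}

\subsection{The exchange inequality}

\begin{lemma}\label{lem:exchange}
Fix an interval $t$ and a box policy with actions $(\ba_s)$. There is a box policy that agrees with it before $t$, takes the action $\ba_t'=\Gamma_t(\bx_t,\ba_t)$, and has total surplus at least as large on every sample path.
\end{lemma}

\begin{proof}
Primes denote quantities under the new policy.

\emph{Step 1: keep the later fractions.} For $s>t$, write the original charges as
\[
c_{i,s}=(1-\theta_{i,s})\,m_{i,s}+\theta_{i,s}M_{i,s},\qquad\theta_{i,s}\in[0,1],
\]
with $\theta_{i,s}=0$ if $m_{i,s}=M_{i,s}$. After $t$, the new policy uses the same $p_{i,s}$ and $\theta_{i,s}$, with $m_{i,s}$ and $M_{i,s}$ evaluated at its own remaining demand. Both $p_{i,s}$ and $\theta_{i,s}$ are determined by the sample path up to $s$, so this is a box policy.

By \eqref{eq:mM}, each of $m$, $M$, $d-m$, and $d-M$ is nondecreasing in $d$. For fixed $\theta$, the charge $c$ and the residual $d-c$ are therefore nondecreasing in $d$. So a vehicle left owing more after $t$ owes and receives at least as much in every later interval, and one left owing less owes and receives at most as much. The later changes in its charge thus have one sign. They sum to $c_{i,t}-c'_{i,t}$, because both policies serve it in full. Vehicles that arrive after $t$ are charged identically. Hence
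\begin{equation}\label{eq:later}
\sum_{s>t}|z_s'-z_s|\le\sum_{s>t}\|\bc_s'-\bc_s\|_1=\|\bc_t'-\bc_t\|_1.
\end{equation}

\emph{Step 2: center the tariff.} With $\bar\pi:=(\pip+\pim)/2$ and $\delta:=(\pip-\pim)/2$,
\[
P(z)=\bar\pi z+\delta|z|.
\]
Put $u_{i,s}(p):=U_{i,s}(p)-\bar\pi p$. Its slope on $[p^+_{i,s},p^-_{i,s}]$ lies in $[-\delta,\delta]$. On a given sample path, all box policies deliver the same total EV energy and pay $q(0)$ per vehicle. Their total surplus is therefore
\[
\sum_sW_s=K+\sum_s\Big[\sum_iu_{i,s}(p_{i,s})-\delta|z_s|\Big],
\]
where $K$ does not depend on the policy. The triangle inequality, followed by \eqref{eq:move} and \eqref{eq:later}, gives
\begin{equation}\label{eq:key}
\begin{aligned}
\frac1\delta\sum_s(W_s'-W_s)\ge{}&|z_t|-|z_t'|-\|\bp_t'-\bp_t\|_1\\
&-\sum_{s>t}|z_s'-z_s|\ \ge\ 0,
\end{aligned}
\end{equation}
as claimed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
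By Lemma~\ref{lem:box}, it suffices to optimize over box policies.

\emph{Step 1: an optimal Markov policy exists.} This routine fact is taken for granted in \cite{JTZ}; we include it for completeness. Subtract the decision-independent term $\pim r_t$ from $W_t$, which makes it bounded on the boxes. Set $V_{T+1}:=0$ and
\begin{align*}
Q_t(\bx,\ba)&:=W_t(\bx,\ba)+\E[V_{t+1}(\bx_{t+1})\mid\bx,\ba],\\
V_t(\bx)&:=\max_{\ba\in\mathcal B_t(\bx)}Q_t(\bx,\ba).
\end{align*}
In the variables $(\bp,\bm\theta)$, the maximum is over a fixed compact set. If $V_{t+1}$ is bounded, Borel, and continuous in $\bd$, then $Q_t$ is bounded, Borel, and, by bounded convergence, continuous in $(\bd,\bp,\bm\theta)$. By the measurable maximum theorem \cite[Theorem~18.19]{AB}, a function that is Borel in a parameter and continuous on a fixed compact metric space has a Borel maximum and a Borel maximizer. So $V_t$ inherits the three properties and has a Borel maximizer $\nu_t$.

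As usual, successive conditioning shows that a box policy starting from $(t,\bx)$ with action $\ba$ earns at most $Q_t(\bx,\ba)$ in expectation, and that any Markov policy made of maximizers earns $V_t(\bx)$.

\emph{Step 2: threshold form.} Define
\[
\nu_t^*(\bx):=\Gamma_t(\bx,\nu_t(\bx)).
\]
Apply Lemma~\ref{lem:exchange} to $(\nu_s)_{s\ge t}$ started from $(t,\bx)$. It gives a box policy with first action $\nu_t^*(\bx)$ that earns at least $V_t(\bx)$. Thus $\nu_t^*(\bx)$ also maximizes $Q_t(\bx,\cdot)$, for every $t$ and feasible $\bx$, and the Markov policy $(\nu_t^*)$ is optimal. Each of its actions minimizes $|z|$ over the box, so it has the form \eqref{eq:threshold}.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:path}}
Apply Lemma~\ref{lem:box}, and then Lemma~\ref{lem:exchange} for $t=1,\dots,T$ in order. The application at $t$ gives that interval's action the form \eqref{eq:threshold}, leaves the earlier intervals unchanged, and does not lower the total surplus on any sample path. Neither lemma uses the law of the sample path.\hfill$\square$

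\end{document}
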